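\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Tail Empirical Processes: A short proof of weak convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the functional central limit theorem of Kulik and Tong for weighted tail empirical processes. After Poissonization, a single limit of Laplace transforms identifies the finite dimensional distributions and, through Doob's inequality, controls the paths. No chaining, tightness criterion or invariance principle is used. The original statement omits an integrability condition and is false without it. We supply a condition that is necessary as well as sufficient.
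\end{abstract}

\section{Introduction}
Let $Z_j=(X_j,Y_j)$, $j\geq1$, be independent copies of a nonnegative regularly varying vector $Z=(X,Y)$. Nonparametric estimators of
\[
\lim_{x\to\infty}\pr(Y>yx\mid X>x)\qquad\text{or}\qquad\lim_{x\to\infty}\E[Y/x\mid X>x]
\]
are built from sums of the form
\begin{equation}\label{eq:sum}
\sum_{j=1}^n\psi(Z_j/u_n)\ind{\{Z_j\in su_nC\}}\;,
\end{equation}
where $u_n$ is a high level, $\psi$ is a homogeneous weight and the sets $sC$ decrease in $s$. Kulik and Tong derive the asymptotic normality of such estimators from a functional central limit theorem in $s$, which is their main result \cite[Theorem 4]{KT}. Our aim is to prove that theorem with as little machinery as possible.

The proof in \cite{KT} verifies Lindeberg's condition, expands a mixed fourth moment of adjacent increments, and applies the tightness criterion \cite[Theorem 13.5]{B}, which itself rests on dyadic chaining. A second route is to quote a uniform central limit theorem based on entropy; see \cite[Section 2.11]{VW}, \cite{EM}, \cite{DR} and, closest to the present setting, the result for linearly ordered classes in \cite[Theorem 2.4]{KSW}. A third is to reduce the problem to an invariance principle for partial sums, as in \cite[Theorem 9.1]{R} for $\psi\equiv1$ and in \cite{LR} for a bounded angular weight. In each case, control of the paths comes from a substantial theorem proved elsewhere.

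We control the paths directly. Replacing $n$ in (\ref{eq:sum}) by a Poisson variable adds or removes about $\sqrt n$ observations. So few of them are extreme that a first moment bound disposes of the error, uniformly in $s$. The new process has independent increments and an explicit Laplace transform. The limit of this transform gives convergence on a finite grid, and the same limit, inserted in Doob's inequality, bounds the oscillation between grid points.

The ingredients are classical. The Poisson sample size goes back to Kac \cite{K}; for local empirical processes see \cite{E}. Closest in spirit is Marckert's proof \cite{M} for the unweighted uniform empirical process, which applies a monotone correction to a Poisson walk but takes Donsker's invariance principle as given. Grid approximation of processes with independent increments appears in \cite[Chapter V]{P}, and our truncation level is the usual one (compare condition (D2) in \cite{DR}). Our contribution is the short argument obtained by combining these ideas, together with the exact range of validity of the theorem.

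The last point needs explanation. The moment assumption of \cite[Theorem 4]{KT} concerns only the limiting measure. It is transferred to the sample by \cite[Lemma 7]{KT}, which is stated without proof. This transfer can fail, and \emph{the theorem as printed is false}, even for one of the weights used in \cite{KT}. We make the tacit continuity assumption explicit and add one integrability condition. That condition is implied by the conclusion of the theorem, so it excludes no case in which the conclusion holds.

Section \ref{sec:prel} fixes the setting and lists the textbook facts that we use. The results are stated in Section \ref{sec:weak}. Section \ref{sec:ex} treats the weights of \cite{KT} and gives the counterexample. Proofs are in Section \ref{sec:tech}, that of the main theorem in Section \ref{sec:main}. Some comments close the paper.

\section{Preliminaries}\label{sec:prel}
Points of $[0,\infty)^2$ are written $z=(x,y)$, and $|z|=x\vee y$. For a measure $\mu$ we put $\mu(f)=\int f\,d\mu$ and $\mu(f;A)=\int_Af\,d\mu$. The distribution function of $X$ is $F$, and $\bar F=1-F$.

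\subsection{Multivariate regular variation}
We use regular variation with index $-\alpha<0$ in its portmanteau form (see \cite[Chapter 6]{R}). There is a measure $\nu$ on $[0,\infty)^2\setminus\{0\}$, finite on sets bounded away from the origin, with $\nu(tA)=t^{-\alpha}\nu(A)$ and $\nu\{x>1\}=1$, such that
\begin{equation}\label{eq:rv}
\lim_{u\to\infty}\frac{\E[f(Z/u)]}{\bar F(u)}=\nu(f)
\end{equation}
for every bounded Borel function $f$ that vanishes near the origin and is $\nu$-almost everywhere continuous.

\subsection{Weights and sets}
Throughout, $\psi\geq0$ and $C$ are Borel, $C$ is bounded away from the origin (as in \cite[Lemma 7]{KT}), and $\psi\ind{C}$ is $\nu$-almost everywhere continuous. Continuity is tacit in \cite{KT}, and without it $\nu$ need not describe the sums (\ref{eq:sum}) at all. For example, let $V$ be Pareto, let $Z$ be $(V,V+1)$ or $(V+1,V)$ with equal probabilities, and let $\psi=\ind{\{x=y\}}$. Then the sums vanish, although $\psi=1$ almost everywhere for $\nu$.

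A statement in the Skorokhod space $\D$ also presupposes that $s\mapsto\ind{sC}(z)$ is right continuous. For decreasing sets $sC$ this is only a choice of version. Indeed, one may replace $C$ by $\bigcup_{t>1}tC$; for homogeneous $\psi$ this preserves the continuity and the value of $\psi\ind{C}$ at each of its continuity points.

\subsection{Classical tools}
The proof of the main theorem uses the following four facts.
\begin{itemize}
\item[(P)] Let $\zeta_j$ be i.i.d.\ with law $Q$, and let $N$ be an independent Poisson variable with mean $n$. For bounded $w$, the sum $\sum_{j\leq N}w(\zeta_j)$ has mean $nQ(w)$, and its exponential has mean $\exp\{nQ(e^w-1)\}$. Functions $w$ carried by disjoint sets give independent sums. (Condition on $N$.)
\item[(L)] If $\E e^{\langle\lambda,\xi_n\rangle}\to\E e^{\langle\lambda,\xi\rangle}<\infty$ for all $\lambda\in\R^d$, then $\xi_n\Rightarrow\xi$.
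\item[(D)] A nonnegative right continuous submartingale $(S_s)_{a\leq s\leq b}$, $b\leq\infty$, satisfies Doob's inequality $\pr(\sup_sS_s>c)\leq\E[S_b]/c$.
\item[(A)] In a separable metric space, suppose that $\xi_{m,n}\Rightarrow\xi_m$ for each $m$, that $\xi_m\Rightarrow\xi$, and that $\lim_m\limsup_n\pr(d(\eta_n,\xi_{m,n})>\epsilon)=0$ for each $\epsilon>0$. Then $\eta_n\Rightarrow\xi$ \cite[Theorem 3.2]{B}.
\end{itemize}

\section{Weak convergence of tail empirical process}\label{sec:weak}
Fix $s_0>0$. Given levels $u_n$, write
\[
p=\bar F(u_n)\;,\qquad k=np\;,\qquad\zeta_j=Z_j/u_n\;,\qquad\nu_n=p^{-1}\pr(\zeta_1\in\cdot)\;.
\]
For $s\geq s_0$ let $f_s=\psi\ind{sC}$ and $f_s^*=\ind{\{x>s\}}$, and put $g=f_{s_0}$. The tail empirical function and process are
\[
\tilde T_n(s)=\frac1k\sum_{j=1}^nf_s(\zeta_j)\;,\qquad\G_n(s)=\sqrt k\,\{\tilde T_n(s)-\nu_n(f_s)\}\;.
\]
The same formulas with $f_s^*$ define $\tilde T_n^*$ and $\G_n^*$.

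\begin{theorem}\label{theo:main}
In the setting of Section \ref{sec:prel}, suppose that
\begin{enumerate}
\item $u_n\to\infty$ and $k\to\infty$;
\item $\psi(tz)=t^\gamma\psi(z)$ for some $\gamma\in\R$ and all $t>0$;
\item $tC\subseteq sC$ whenever $s_0\leq s\leq t$;
\item $\nu(\psi^2;C)<\infty$;
\item $\lim_{M\to\infty}\limsup_{n\to\infty}R_n(M)=0$, where $R_n(M)=\nu_n(g^2\wedge\sqrt k\,g\,;\,g>M)$.
\end{enumerate}
Then $\nu_n(g)<\infty$ for large $n$, and
\[
(\G_n^*,\G_n)\Rightarrow(\G^*,\G)\qquad\text{in }\D([s_0,\infty))\times\D([s_0,\infty))\;.
\]
The limit is a continuous centered Gaussian process with
\begin{gather*}
\cov(\G^*(s),\G^*(t))=(s\vee t)^{-\alpha}\;,\qquad\cov(\G^*(s),\G(t))=\nu(f_s^*f_t)\;,\\
\cov(\G(s),\G(t))=(s\vee t)^{2\gamma-\alpha}\nu(\psi^2;C)\;.
\end{gather*}
\end{theorem}

Conditions 1--3 are those of \cite{KT}. Condition 4 is weaker than their assumption $\nu(\psi^{2+\delta};C)<\infty$, since $\nu(C)<\infty$. Condition 5 is the missing one. The next result, which is not used in the proof of Theorem \ref{theo:main}, shows that it cannot be weakened and is often automatic.

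\begin{proposition}\label{prop:five}
Suppose that conditions 1--4 hold. Each of the following implies condition 5:
\begin{itemize}
\item[\rm(a)] $\nu_n(g)<\infty$ for large $n$, and $\G_n(s_0)\Rightarrow\mathcal N(0,\nu(g^2))$;
\item[\rm(b)] $\limsup_n\nu_n(g^{2+\delta})<\infty$ for some $\delta>0$;
\item[\rm(c)] $g(z)\leq K|z|^q$ for some $K$ and some $0\leq q<\alpha/2$;
\item[\rm(d)] $\psi$ is bounded on $\{|z|=1\}$ and $\nu(\psi^2;C)>0$.
\end{itemize}
By {\rm(a)}, the conclusion of Theorem \ref{theo:main} holds if and only if condition 5 does.
\end{proposition}

The bound (b) is the one that the proof in \cite{KT} takes from its Lemma 7, and (c) is a growth condition of the type used in \cite{KSW}. By (d), the original hypotheses do suffice when $\psi$ is continuous off the origin and the limit is nondegenerate.

\subsection{Tail empirical process with random levels}
In applications $u_n$ is replaced by the order statistic $X_{n:n-k}$. Put $\rho_n=X_{n:n-k}/u_n$, $T_n^*(s)=\bar F(su_n)/\bar F(u_n)$ and $T(s)=s^{\gamma-\alpha}\nu(\psi;C)$.

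\begin{corollary}\label{cor:random}
Let conditions 1--5 hold with $s_0<1$ and integer $k$. Suppose that $F$ is continuous, that $(T_n^*)'(s)\to-\alpha s^{-\alpha-1}$ uniformly near $1$, and that
\begin{equation}\label{eq:bias}
\sqrt k\sup_{s>s_0}|\nu_n(f_s)-T(s)|\to0\;.
\end{equation}
Then $\sqrt k(\rho_n-1)=\alpha^{-1}\G_n^*(1)+o_P(1)$. Moreover, for $\beta\in\R$ and $t_0>s_0$,
\[
\sqrt k\,\{\rho_n^{-\beta}\tilde T_n(s\rho_n)-T(s)\}\Rightarrow\G(s)+\frac{\gamma-\alpha-\beta}{\alpha}\,T(s)\,\G^*(1)\qquad\text{in }\D([t_0,\infty))\;.
\]
\end{corollary}

The choices $\beta=0$ and $\beta=\gamma$ give the two limits in \cite[Theorem 6]{KT}. We assume (\ref{eq:bias}) throughout; the proof given there also uses it. The margin $t_0>s_0$ allows for $\rho_n<1$.

\section{Conditional tail distribution and expectation}\label{sec:ex}
The two estimators of the conditional tail distribution in \cite[Section 4]{KT} have bounded weights, so Proposition \ref{prop:five}(c) applies with $q=0$. For the conditional tail expectation, \cite[Section 5]{KT} takes $C=\{x>1\}$ and, up to a constant, $\psi=y$ or $\psi=y/x$. If $\alpha>2$, both are covered by $q=1$.

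For $1<\alpha<2$, the weight $y/x$ (set to zero on $x=0$) gives a counterexample to the printed theorem. Let $X$ and $X'$ be independent with tail $t^{-\alpha}$, $t\geq1$, and let $Y$ be $X$ or $X'$ according to an independent fair coin. On $C=\{x>1\}$, the measure $\nu$ gives mass $1/2$ to the diagonal and $1/2$ to the horizontal axis. Hence $\nu(\psi^r;C)=1/2$ for every $r>0$, and all the hypotheses of \cite[Theorem 4]{KT} hold with $s_0=1$ and $u_n=\log n$. However, for fixed $M$ and large $n$,
\begin{align*}
R_n(M)\geq k\,\nu_n\{g>\sqrt k\}&\geq\frac n2\,\pr(u_n<X\leq2u_n)\,\pr(X'>2u_n\sqrt k)\\
&=c_\alpha\,k^{1-\alpha/2}u_n^{-\alpha}\to\infty\;,
\end{align*}
where $c_\alpha>0$ and $k=n(\log n)^{-\alpha}$. Thus condition 5 fails. By Proposition \ref{prop:five}(a), even $\G_n(1)$ does not have the asserted limit.

\section{Technical Details}\label{sec:tech}
\subsection{Proof of Theorem \ref{theo:main}}\label{sec:main}
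Let $A=\{x>s_0\}\cup s_0C$ and $h=\ind{A}+g$. Then $0\leq f_s,f_s^*\leq h$, and $\nu_n(A)=O(1)$ by (\ref{eq:rv}). Let $N$ be a Poisson variable with mean $n$, independent of the $Z_j$, and define
\[
H_n(f)=\frac1{\sqrt k}\Big\{\sum_{j=1}^Nf(\zeta_j)\ind{\{g(\zeta_j)\leq\sqrt k\}}-k\,\nu_n(f;g\leq\sqrt k)\Big\}\;.
\]
Put $\HH_n(s)=H_n(f_s)$ and $\HH_n^*(s)=H_n(f_s^*)$. We write $\|\cdot\|$ for the supremum norm on $[s_0,\infty)$.

\begin{lemma}\label{lem:poisson}
We have $\nu_n(h)=O(1)$, $\E\|\G_n-\HH_n\|\to0$ and $\E\|\G_n^*-\HH_n^*\|\to0$.
\end{lemma}
\begin{proof}
For $1\leq M\leq\sqrt k$,
\[
\nu_n(h)\leq(1+M)\nu_n(A)+R_n(M)\;,\qquad\sqrt k\,\nu_n(h;g>\sqrt k)\leq2R_n(M)\;.
\]
By condition 5, the first left-hand side is $O(1)$ and the second tends to zero.

The processes $\G_n$ and $\HH_n$ differ by the terms with $j\leq n$ and $g(\zeta_j)>\sqrt k$, by the mean of these terms, and by $|N-n|$ further terms. Bounding $f_s$ by $h$ in each of them gives
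\[
\E\|\G_n-\HH_n\|\leq2\sqrt k\,\nu_n(h;g>\sqrt k)+\frac{\E|N-n|}{\sqrt k}\,p\,\nu_n(h)\;.
\]
Since $\E|N-n|\leq\sqrt n$, the last term is at most $\sqrt p\,\nu_n(h)\to0$. The same bound holds for the starred processes.
\end{proof}

\begin{lemma}\label{lem:laplace}
If $f$ is a finite linear combination of the functions $f_s$ and $f_s^*$, $s\geq s_0$, then $\E e^{H_n(f)}\to e^{\nu(f^2)/2}$.
\end{lemma}
\begin{proof}
By homogeneity, $f$ is $\nu$-almost everywhere continuous. Also $|f|\leq Kh$ for some $K$. By (P),
\[
\log\E e^{H_n(f)}=\nu_n(\phi_k(f);g\leq\sqrt k)\;,\qquad\phi_k(t)=k\big(e^{t/\sqrt k}-1-t/\sqrt k\big)\;.
\]
Fix $M\geq1$ with $\nu\{g=M\}=0$; this excludes only countably many values.

On $\{g\leq M\}$ the function $f$ is bounded, so $\phi_k(f)\to f^2/2$ uniformly, and both functions vanish off $A$. By (\ref{eq:rv}), this part of the integral tends to $\nu(f^2;g\leq M)/2$.

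On $\{M<g\leq\sqrt k\}$ we have $|f|\leq2Kg\leq2K\sqrt k$. Since $0\leq\phi_k(t)\leq t^2e^{|t|/\sqrt k}/2$, this part lies between $0$ and $2K^2e^{2K}R_n(M)$. Let $n\to\infty$ and then $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Put $f_\infty=0$ and $v(s)=\nu(f_s^2)$. By homogeneity, and by dominated convergence since $C$ is bounded away from the origin,
\begin{equation}\label{eq:v}
v(s)=s^{2\gamma-\alpha}\nu(\psi^2;C)\downarrow0\qquad\text{as }s\to\infty\;.
\end{equation}
As $\nu(f_sf_t)=v(s\vee t)$, Lemma \ref{lem:laplace} and (L) show that the finite dimensional distributions of $(\HH_n^*,\HH_n)$ converge to those of $(\G^*,\G)$. The process $\G$ has the covariance of $B\circ v$, where $B$ is a Brownian motion, so we may take it continuous. The same holds for $\G^*$, with $s^{-\alpha}$ in place of $v(s)$.

Choose $s_0<s_1<\dots<s_m=\infty$ so that $v$ decreases by $v(s_0)/m$ across each cell; if $v\equiv0$, any grid will do. Let $\pi_m$ replace a path on each $[s_i,s_{i+1})$ by its value at $s_i$. Since $B$ is uniformly continuous on $[0,v(s_0)]$, we have $\|\G-\pi_m\G\|\to0$ in probability.

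Let $[a,b]$ be a cell. The increments of $s\mapsto f_a-f_s=\psi\ind{aC\setminus sC}$ are carried by disjoint sets. By (P), the process $H_n(f_a-f_s)$, $a\leq s\leq b$, is centered and has independent increments. Hence $\exp\{\pm\sqrt m\,H_n(f_a-f_s)\}$ are submartingales, and (D) gives
\[
\pr\Big(\sup_{a\leq s\leq b}|H_n(f_a-f_s)|>\epsilon\Big)\leq e^{-\epsilon\sqrt m}\sum_{\pm}\E e^{\pm\sqrt m\,H_n(f_a-f_b)}\;.
\]
Since $m\,\nu((f_a-f_b)^2)=v(s_0)$, both expectations tend to $e^{v(s_0)/2}$ by Lemma \ref{lem:laplace}. Summing over the $m$ cells,
\begin{equation}\label{eq:osc}
\limsup_{n\to\infty}\pr(\|\HH_n-\pi_m\HH_n\|>\epsilon)\leq2m\,e^{v(s_0)/2-\epsilon\sqrt m}\xrightarrow[m\to\infty]{}0\;.
\end{equation}
The same argument applies to the starred processes, with their own grid and map $\pi_m^*$.

For fixed $m$, finite dimensional convergence gives $(\pi_m^*\HH_n^*,\pi_m\HH_n)\Rightarrow(\pi_m^*\G^*,\pi_m\G)$. The Skorokhod topology is separable and has a metric dominated by the uniform distance. So Lemma \ref{lem:poisson} and (\ref{eq:osc}) allow us to apply (A) with $\eta_n=(\G_n^*,\G_n)$ and $\xi_{m,n}=(\pi_m^*\HH_n^*,\pi_m\HH_n)$, which proves the theorem.
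\end{proof}

\subsection{Proof of Proposition \ref{prop:five}}
\begin{proof}
(a) We use the necessity part of the classical normal convergence criterion \cite[\S\S25--27]{GK}. Suppose that $\xi_n\to0$ in probability and that the sum of $n$ independent copies of $\xi_n$, minus a constant $b_n$, converges in law to $\mathcal N(0,\sigma^2)$, where $\sigma\geq0$. Then
\[
n\,\var(\xi_n\ind{\{|\xi_n|\leq1\}})\to\sigma^2\;,\qquad b_n-n\,\E[\xi_n\ind{\{|\xi_n|\leq1\}}]\to0\;.
\]
Take $\xi_n=g(\zeta_1)/\sqrt k$ and $b_n=n\E\xi_n$. Here $\pr(\xi_n\neq0)=O(p)$, so by the Cauchy--Schwarz inequality the variance above is $1+O(p)$ times the corresponding second moment. The two limits therefore read
\[
\nu_n(g^2;g\leq\sqrt k)\to\nu(g^2)\;,\qquad\sqrt k\,\nu_n(g;g>\sqrt k)\to0\;.
\]
Add them and subtract $\nu_n(g^2;g\leq M)\to\nu(g^2;g\leq M)$, which holds by (\ref{eq:rv}) when $\nu\{g=M\}=0$. This gives $R_n(M)\to\nu(g^2;g>M)$ for such $M$. Since $R_n(M)$ decreases in $M$, condition 5 follows.

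(b) We have $R_n(M)\leq M^{-\delta}\nu_n(g^{2+\delta})$.

(c) Choose $\delta>0$ with $r=q(2+\delta)<\alpha$. By (\ref{eq:rv}), the tail of $|Z|$ is asymptotically proportional to $\bar F$. Karamata's theorem then gives $\nu_n(|z|^r;|z|>\epsilon)=O(1)$ for each $\epsilon>0$. As $g$ vanishes near the origin, (b) holds.

(d) The limit (\ref{eq:v}), which does not use condition 5, forces $2\gamma<\alpha$. Since $\psi(z)\leq K|z|^\gamma$ and $g$ vanishes near the origin, (c) holds with $q=\gamma\vee0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:random}}
\begin{proof}
For small $\epsilon>0$, Theorem \ref{theo:main} gives $\tilde T_n^*(1\pm\epsilon)\to(1\pm\epsilon)^{-\alpha}$ in probability. Hence $\rho_n\to1$ in probability. The limiting processes are continuous, so $\G_n^*(\rho_n)=\G_n^*(1)+o_P(1)$ and $\G_n(s\rho_n)=\G_n(s)+o_P(1)$, locally uniformly in $s\geq t_0$.

Almost surely the $X_j$ are distinct, so $\tilde T_n^*(\rho_n)=1=T_n^*(1)$. By the mean value theorem,
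\[
\G_n^*(\rho_n)=\sqrt k\,\{T_n^*(1)-T_n^*(\rho_n)\}=(\alpha+o_P(1))\sqrt k(\rho_n-1)\;,
\]
which proves the first claim. By (\ref{eq:bias}), locally uniformly in $s\geq t_0$,
\[
\sqrt k\,\{\rho_n^{-\beta}\tilde T_n(s\rho_n)-T(s)\}=\rho_n^{-\beta}\G_n(s\rho_n)+\sqrt k\,(\rho_n^{\gamma-\alpha-\beta}-1)\,T(s)+o_P(1)\;.
\]
The right-hand side equals $\G_n(s)+\alpha^{-1}(\gamma-\alpha-\beta)T(s)\G_n^*(1)+o_P(1)$, and Theorem \ref{theo:main} gives the second claim.
\end{proof}

\section{Additional comments}
\begin{enumerate}
\item The proof of Theorem \ref{theo:main} uses continuity of $\psi\ind{C}$ only to find the limit of $\nu_n(f^2;g\leq M)$ in Lemma \ref{lem:laplace}. One may instead assume moment limits of the kind that \cite{KT} takes from its Lemma 7, namely $\nu_n(f^2)\to\nu(f^2)$ for the functions $f$ of Lemma \ref{lem:laplace} and $\nu_n(g^{2+\delta})=O(1)$. Then $\nu_n(f^2;g\leq M)=\nu_n(f^2)+O(M^{-\delta})$, and the proof goes through with no continuity assumption.
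\item Neither the dimension nor equality of the marginal distributions plays any role.
\item Independence is needed for Poissonization, and nestedness of the sets $sC$ for the martingale property. For time series, or for classes of sets that are not nested, the argument does not replace the entropy methods of \cite{DR} and \cite{KSW}.
\end{enumerate}

\end{document}
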